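\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\def\Poisson{\mathrm{Poisson}}
\def\Bin{\mathrm{Bin}}
\def\PP{\mathbb P}
\def\EE{\mathbb E}

\begin{document}
\title{Exact Performance of One-Sided Karp--Sipser Matching on Directed Random Networks, with Consequences for Structural Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of inputs needed for structural controllability of a network is determined by a maximum matching. Faradonbeh, Tewari and Michailidis stated that the one-sided Karp--Sipser heuristic ($OKS$) is asymptotically optimal for every degree distribution of finite mean. We show that this is false, and replace it by an exact result for directed networks. The heuristic matches a right vertex of minimum degree along a uniformly chosen edge. For the configuration model with any input and output degree distributions of common finite positive mean, we find the limiting size of its matching and a necessary and sufficient condition for optimality. No rule that sees only the right-side degrees does asymptotically better. Under a strict, nondegenerate form of the condition, the number of superfluous controllers is bounded in probability. On directed Erd\H{o}s--R\'enyi networks of mean degree $\lambda$, $OKS$ is asymptotically optimal if and only if $\lambda\le e$. For large $\lambda$ it uses a fraction of order $1/\lambda$ of the vertices as controllers, although about $e^{-\lambda}$ suffices. The two-sided heuristic also fails for some bounded degree distributions.
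\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} networks are steered through external inputs, and one would like to use few of them and to place them quickly. For structural controllability this is a matching problem. Greedy matching heuristics run in linear time, so it is useful to know when they lose almost nothing.

Karp and Sipser \cite{KS} proved that their heuristic is asymptotically optimal on undirected Erd\H{o}s--R\'enyi networks, and Aronson, Frieze and Pittel \cite{AFP} sharpened the error. For prescribed degrees, Bohman and Frieze \cite{BF} gave a sufficient log-concavity condition, and Balister and Gerke \cite{BG} extended their analysis to bipartite networks. Bordenave, Lelarge and Salez \cite{BLS} found the asymptotic size of a maximum matching for all degree distributions of finite mean. They also observed that the core left by leaf removal need not have an almost perfect matching. Brandenberger et al.\ \cite{SBM} showed that the Karp--Sipser heuristic can fail on stochastic block models. Greedy algorithms that process one side in an order fixed in advance are analyzed in \cite{MJ,NPS,Arnosti,AMR}.

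The work closest to ours is that of Faradonbeh, Tewari and Michailidis \cite{FTM}. They consider $OKS$, which selects a vertex of minimum current degree on one side only. Their main result \cite[Theorem 2]{FTM} asserts that $OKS$ is asymptotically optimal whenever the mean degree is finite. Remarks following it assert the same for the two-sided algorithm $KS$, and an error of $O(\sqrt n)$ for $OKS$ on $n$ vertices.

These assertions fail in general. We determine the limiting performance of $OKS$ on directed networks under the same first-moment assumption, and characterize the distributions for which it is optimal. Under a strict form of our criterion, which covers directed Erd\H{o}s--R\'enyi networks with $\lambda<e$, we improve the error to $O(1)$ in probability. Undirected networks, which \cite{FTM} also considers, are not treated here.

\subsection{Structural Controllability and Maximum Matchings}

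Consider a linear system $\dot z=Az+Bu$ with $n$ states. Its network has an edge $i\to j$ when $A_{ji}\ne0$. The system is \emph{structurally controllable} if it is controllable for some values of the nonzero entries of $A$ and $B$ \cite{Lin}. A \emph{matching} is a set of edges with distinct tails and distinct heads. By the minimum inputs theorem of Liu, Slotine and Barab\'asi \cite{Liu}, a matching $M$ yields a design with $\max\{1,n-|M|\}$ controllers, and a maximum matching $M^*$ yields the fewest possible. Thus, up to one, $|M^*|-|M|$ is the number of superfluous controllers.

Section \ref{RN} describes the networks and Section \ref{ALG} the algorithms. Section \ref{MAIN} states the results, which are proved in the appendices.

{\bf Notations:} ``With high probability'' (whp) means with probability tending to one as $n\to\infty$. We write $\Bin(j,q)$ for a binomial variable and a.e.\ for almost everywhere. The letters $c,K$ denote positive constants.

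\section{Random Networks}\label{RN}

We represent a directed network as a bipartite network $G=(L,R,E)$ with $|L|=|R|=n$. Left degrees are output degrees and right degrees are input degrees.

In the {\bf configuration model} the degrees are prescribed, and left and right half-edges are joined by a uniformly random bijection. Parallel edges are kept and count towards degrees. Our standing assumption is that the empirical degree distributions converge to $p_{out}$ on $L$ and $p_{in}$ on $R$, and that
\begin{equation}\label{mean}
\frac{|E|}{n}\to\mu=\sum_k kp_{in}(k)=\sum_k kp_{out}(k)\in(0,\infty).
\end{equation}
The degrees are then uniformly integrable. Hence the maximum degree is $o(n)$ and the sum of the squared degrees is $o(n^2)$.

Our results pass to the three directed models of \cite{FTM} by conditioning on the degrees. In $DD(p_{in},p_{out})$ the degrees are sampled from these distributions and surplus half-edges are discarded at random, which leaves a configuration model. In $ER(\lambda)$ each of the $n^2$ possible edges is present independently with probability $(\lambda+o(1))/n$. In $UFS(\lambda)$ a uniform set of $(\lambda+o(1))n$ edges is present. Given their degrees, the last two are configuration models conditioned to be simple, with $p_{in}=p_{out}=\Poisson(\lambda)$. When the squared degrees sum to $O(n)$, the probability of being simple stays bounded away from zero (a theorem of Blanchet and Stauffer; see \cite[Theorem 5.1]{Janson}). So convergence and boundedness in probability survive the conditioning.

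Let $\Phi_{in},\Phi_{out}$ be the probability generating functions of $p_{in},p_{out}$, and put $\phi_{in}=\Phi_{in}'/\mu$, $\phi_{out}=\Phi_{out}'/\mu$. Define
\begin{gather*}
s(x)=\phi_{out}(1-x),\qquad h(x)=-\frac{s'(x)}{s(x)},\qquad g(x)=\phi_{in}(1-s(x)),\\
F(x)=\Phi_{in}(1-s(x))+\Phi_{out}(1-x)-1+\mu xs(x).
\end{gather*}
The functions $s,g,F$ are continuous on $[0,1]$, and $s>0$ on $[0,1)$. The function $h$ is continuous on $(0,1)$ and integrable near $0$. It is either identically zero or positive throughout $(0,1)$. Differentiation gives
\begin{equation}\label{Fprime}
F'(x)=\mu h(x)s(x)\,(g(x)-x),\qquad F(0)=p_{in}(0).
\end{equation}

{\bf Matching Number Theorem} \cite[Theorem 3]{BLS}: \emph{Under the standing assumption, in probability,}
\begin{equation}\label{bls}
1-\frac{|M^*|}{n}\to U^*=\max_{0\le x\le1}F(x).
\end{equation}

\section{Matching Algorithms}\label{ALG}

Each algorithm below repeats the following iteration until no edge remains. It selects a vertex of positive degree, adds a uniformly chosen edge at that vertex to the matching, and deletes both endpoints.

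A {\bf one-sided rule} always selects a right vertex. Its choice may depend on the past and present degrees of the right vertices, on its earlier choices, and on independent randomness. {\bf Greedy} is the one-sided rule that goes through $R$ in a fixed order. {\bf One-sided Karp--Sipser} ($OKS$) is any one-sided rule that selects a vertex of minimum positive degree in $R$. {\bf Karp--Sipser} ($KS$), in the form used in \cite{FTM}, selects a uniformly random vertex of minimum positive degree in $L\cup R$. An algorithm with output $M$ is \emph{asymptotically optimal} if $(|M^*|-|M|)/n\to0$ in probability.

An edge at a vertex of degree one belongs to some maximum matching \cite{KS}. So errors can occur only when the selected vertex has degree at least two.

\begin{remark}
The pseudocode of \cite{FTM} leaves the edge at the selected vertex unspecified, and its analysis uses the transition probabilities of the uniform choice. On $ER(\lambda)$, a one-sided rule that takes the neighbor of smallest label instead has the same distribution of matching size. Indeed, under either choice the remaining neighborhoods of the right vertices stay independent uniform sets of the observed sizes.
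\end{remark}

\section{Matching Algorithms in Random Networks}\label{MAIN}

We first treat arbitrary degree distributions and then evaluate the results in the Poisson case.

\subsection{Arbitrary Degree Distribution}

The starting point is that every one-sided rule consumes the left vertices in an order that is size-biased by their \emph{original} degrees. The left side therefore acts as a clock that does not depend on the rule. At time $x\in[0,1)$ it supplies matches at rate $n\mu s(x)$ and destroys each right half-edge at rate $h(x)$. The rule only decides which right vertices receive the matches. Below, $nX_k$ stands for the number of unmatched right vertices of current degree $k$, and $na_k$ for the rate at which such vertices are matched.

\begin{deff}
A \emph{trajectory} consists of continuous functions $X_k\ge0$ and measurable functions $a_k\ge0$ on $[0,1)$, $k\ge1$, such that the tails $T_k=\sum_{j\ge k}X_j$ satisfy
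\begin{equation}\label{traj}
T_k(x)=\sum_{j\ge k}p_{in}(j)-\int_0^x\Big(kh(t)X_k(t)+\sum_{j\ge k}a_j(t)\Big)dt,
\end{equation}
and $\sum_ja_j=\mu s$ a.e.\ on $\{T_1>0\}$. Its \emph{end time} $\xi$ is the first zero of $T_1$, or $1$ if there is none. It is a \emph{priority trajectory} if $a_k=0$ a.e.\ on $\{X_j>0\}$ whenever $1\le j<k$.
\end{deff}

\begin{thm}[Size of the $OKS$ matching]\label{size}
Under the standing assumption there is exactly one priority trajectory, the $a_k$ being determined a.e. Let $\xi$ be its end time. Then, in probability,
$$1-\frac{|M_{OKS}|}{n}\to U_{OKS}=\Phi_{out}(1-\xi).$$
For every one-sided rule and every $\epsilon>0$, the output $M$ satisfies $1-|M|/n\ge U_{OKS}-\epsilon$ whp.
\end{thm}

The proof uses clocks on half-edges, as in Janson and Luczak \cite{JL}, and subsequential fluid limits, as in queueing theory \cite{Dai}. Vertices of degree one play the part that unit clauses play in the analysis of satisfiability heuristics by Frieze and Suen \cite{FS}.

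From now on $X_k,a_k,\xi$ refer to the priority trajectory. The fraction of right vertices that are isolated by time $x$ is $X_0(x)=p_{in}(0)+\int_0^xhX_1$. Define
$$\pi_k(x)=\sum_jp_{in}(j)\,\PP\big(\Bin(j,s(x))=k\big),\qquad x_*=\inf\{x\in[0,1]:g(x)<x\},$$
with $x_*=1$ if the set is empty. Until time $x_*$ the trajectory matches only vertices of degree one and is explicit.

\begin{lem}\label{duh}
For $k\ge0$ and $x<1$,
\begin{equation}\label{D}
X_k(x)=\pi_k(x)-\int_0^x\sum_{j\ge1}a_j(t)\,\PP\big(\Bin(j,s(x)/s(t))=k\big)\,dt.
\end{equation}
Moreover $\xi\ge x_*$, and on $[0,x_*)$ we have $a_1=\mu s$, $X_0=F$, $X_1=\mu s\,(g-x)$ and $X_k=\pi_k$ for $k\ge2$.
\end{lem}

\begin{thm}[Criterion for optimality]\label{crit}
Under the standing assumption the following are equivalent.
\begin{enumerate}
\item[(i)] $OKS$ is asymptotically optimal.
\item[(ii)] $U_{OKS}=\max\{F(x_*),\,p_{out}(0)\}$.
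\item[(iii)] Either $\xi=1$, or $2hX_2\le\mu s$ throughout $(x_*,\xi)$.
\end{enumerate}
\end{thm}

The ratio $2hX_2/(\mu s)$ is the mean number of vertices of degree one created per iteration. So $OKS$ is optimal in exactly two situations: it covers almost all nonisolated left vertices, or this ratio never exceeds one after $x_*$. In particular it fails whenever $U^*>\max\{F(x_*),p_{out}(0)\}$. The next two tests also require no knowledge of the trajectory.

\begin{cor}\label{tests}
(a) If $g'\le1$ on $(x_*,1)$, then $OKS$ is asymptotically optimal.

(b) Suppose $F(x_*)\ge p_{out}(0)$, as holds when $p_{in}=p_{out}$. Then $OKS$ is not asymptotically optimal if, for some $x\in(x_*,1)$,
\begin{equation}\label{fail}
2h(x)\Big[\Phi_{out}(1-x)-F(x_*)-\sum_{k\ge3}\pi_k(x)\Big]>\mu s(x).
\end{equation}
\end{cor}

Regular networks give the simplest counterexample. By K\H{o}nig's theorem they have a perfect matching, so one controller is enough.

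\begin{cor}\label{regular}
If all input and output degrees equal $d\ge1$, then $OKS$ is asymptotically optimal if and only if $d\le2$. For $d=3$, $U_{OKS}=(17-12\sqrt2)/4\approx0.00736$.
\end{cor}

\begin{remark}
The proof in \cite{FTM} applies Kurtz's theorem to a vector field that depends on the minimum degree, and infers that all but $o(n)$ iterations select a vertex of degree one. That field is discontinuous at $X_1=0$. The actual limit can stay on this boundary for a positive time, while a positive fraction of the iterations select larger degrees. Appendix \ref{appcrit} exhibits this for $d=3$.
\end{remark}

When the criterion holds with room to spare, the error does not grow with $n$.

\begin{thm}[Bounded number of superfluous controllers]\label{bounded}
In addition to the standing assumption, suppose that $x_*>0$, $\xi<1$, $g(x)>x$ on $[0,x_*)$, and $2hX_2<\mu s$ on $[x_*,\xi]$. Then $|M^*|-|M_{OKS}|$ is bounded in probability.
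\end{thm}

Looking at both sides does not restore optimality for all distributions.

\begin{thm}[Failure of $KS$]\label{ks}
In addition to the standing assumption, suppose that all degrees lie in $\{3,\dots,N\}$ for a fixed $N$, and that $U^*>0$. Then there is $c>0$ such that $|M^*|-|M_{KS}|\ge cn$ whp.
\end{thm}

For example, give three quarters of the vertices on each side degree $3$ and the rest degree $21$. Then $70\%$ of the half-edges belong to vertices of degree $21$. Asymptotically, a fraction $\frac34(0.7)^3>\frac14$ of the right vertices have degree $3$ and only neighbors of degree $21$. They outnumber these neighbors, so $U^*>0$.

\subsection{Poisson Degree Distribution}

In the Poisson case the criterion gives a sharp threshold.

\begin{thm}[$OKS$ for Poisson degrees]\label{poisson}
Let $p_{in}=p_{out}=\Poisson(\lambda)$ with $0<\lambda<\infty$, as in directed $ER(\lambda)$ and $UFS(\lambda)$.
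\begin{enumerate}
\item[(i)] $OKS$ is asymptotically optimal if and only if $\lambda\le e$.
\item[(ii)] If $\lambda<e$, then $|M^*|-|M_{OKS}|$ is bounded in probability.
\item[(iii)] As $\lambda\downarrow e$, $\;U_{OKS}-U^*\sim\dfrac{9}{2e^3}(\lambda-e)^2$.
\item[(iv)] There is $c>0$ such that $c/\lambda\le U_{OKS}\le(\log2)/\lambda$ for all large $\lambda$, whereas $U^*\sim e^{-\lambda}$ as $\lambda\to\infty$.
\end{enumerate}
\end{thm}

Greedy leaves a fraction $\lambda^{-1}\log(2-e^{-\lambda})$ of the right vertices of $ER(\lambda)$ unmatched (\cite{MJ}, \cite[Theorem 4]{FTM}). Hence, for large $\lambda$, no one-sided rule saves more than a constant factor over Greedy.

\section{Conclusion}

On directed random networks of finite mean degree, $OKS$ is asymptotically the best one-sided rule, and Theorem \ref{crit} decides when it attains the minimum number of controllers. When it does not, a matching within a factor $1-\epsilon$ of the maximum is still available in time $O((n+|E|)/\epsilon)$, by stopping the Hopcroft--Karp algorithm early \cite{HK}. We leave open a corresponding characterization for $KS$, and the case of undirected networks.

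\appendices

\section{Proof of Theorem \ref{size}}\label{appsize}

Fix a one-sided rule. We embed it in continuous time, show that its limits are trajectories, and then compare trajectories.

{\bf Step 1: Embedding in continuous time.} We reveal the pairing gradually, and call a right half-edge \emph{free} if it is not yet paired. When $v$ is selected, pair one of its free half-edges with a uniform unpaired left half-edge. The owner $u$ of that half-edge is the match of $v$. Let $d_u$ be the original degree of $u$. Pair its other $d_u-1$ half-edges with uniformly chosen free half-edges, which we say are \emph{hit}. The other half-edges of $v$ stay free until they are hit.

After each iteration, the unpaired left half-edges are exactly those of the unmatched left vertices. The current degree of an unmatched right vertex is its number of free half-edges. The rule thus uses only revealed information, and the rest of the pairing remains uniform. In particular, $u$ is drawn from the unmatched left vertices with probability proportional to $d_u$.

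We may therefore generate the order of the left vertices as follows. Give the left half-edges independent uniform marks in $[0,1]$, and let $t_u$ be the least mark at $u$ (infinite if $d_u=0$). At time $t_u$ perform an iteration with left vertex $u$, unless the algorithm has stopped. Given $t_u>x$, the clock of $u$ rings at rate $d_u/(1-x)$. Put
$$H_1(x)=\sum_{t_u>x}d_u,\qquad H_2(x)=\sum_{t_u>x}d_u(d_u-1),\qquad H_3(x)=\sum_{t_u>x}d_u^3.$$
While the algorithm runs, $H_1$ is the number of free half-edges. We have $\PP(t_u>x)=(1-x)^{d_u}$. Chebyshev's inequality and monotonicity give, uniformly on $[0,1]$ in probability,
\begin{equation}\label{lln1}
n^{-1}|\{u:t_u\le x\}|\to1-\Phi_{out}(1-x),\qquad n^{-1}H_1(x)\to\mu(1-x)s(x).
\end{equation}
For $\delta>0$ the function $d^6(1-\delta)^d$ is bounded in $d$. So, in the same way,
\begin{equation}\label{lln2}
n^{-1}H_2(x)\to\mu(1-x)^2h(x)s(x)\ \text{ uniformly on }[\delta,1-\delta],\qquad H_3(\delta)\le K_\delta n\ \text{ whp}.
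\end{equation}

{\bf Step 2: Limits are trajectories.} Let $nX^n_k(x)$ and $nT_k^n(x)$ count the unmatched right vertices of degree $k$, respectively at least $k$, at time $x$. Let $nB_k^n(x)$ count the iterations so far that selected a vertex of degree at least $k$. Over $(x,x']$, both $T^n_k$ and $B^n_k$ change by at most $(H_1(x)-H_1(x'))/n$. By \eqref{lln1} these processes are tight, with continuous limits. Pass to a subsequence along which they converge jointly in distribution, to $(T_k,B_k)_{k\ge1}$.

Both $T_k$ and $B_k$ are at most $\sum_{j\ge k}p_{in}(j)$, which tends to zero with $k$. Hence $T_k=\sum_{j\ge k}X_j$, where $X_j=T_j-T_{j+1}\ge0$. Each $B_j-B_{j+1}$ is nondecreasing, and it is Lipschitz by \eqref{lln1}. If $a_j$ is its derivative, then $B_k=\int\sum_{j\ge k}a_j$.

Consider an iteration at a time in $[\delta,1-\delta]$, where $H_1\ge cn$ whp, and let its left vertex have degree $d$. The squared right degrees sum to $o(n^2)$, so the expected number of right vertices hit more than once is $o(1)d^2$. Therefore, for fixed $k$, the expected number of unselected, unmatched vertices whose degree falls from at least $k$ to below $k$ is
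$$knX_k^n\,\frac{d-1}{H_1}+o(1)\,d^2,$$
uniformly in $d$. Sum this against the rates $d_u/(1-x)$. On $[\delta,1-\delta]$, the compensator of $-(T_k^n+B^n_k)$ then has density
$$kX^n_k\,\frac{H_2}{(1-x)H_1}+o(1)\frac{H_3}{n}=khX^n_k+o(1).$$
The expected quadratic variation of the associated martingale is at most $n^{-2}\EE H_3(\delta)=O(1/n)$. Thus the limit satisfies \eqref{traj} between $\delta$ and $x$. Let $\delta\downarrow0$, using continuity at $0$ and the integrability of $h$, to obtain \eqref{traj} itself.

By Skorokhod's representation we may take the convergence to be uniform almost surely. If $T_1(x)>0$, the algorithm is still running near $x$ for large $n$, so $B_1'=\mu s$ there by \eqref{lln1}. The limit is thus a trajectory. Suppose the rule is $OKS$ and $X_j(x)>0$. Then $B^n_{j+1}$ is constant near $x$ for large $n$, so the limit is a priority trajectory. In particular, one exists.

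For every $x$ we have $B_1^n(x)\le|M|/n\le B^n_1(x)+T_1^n(x)$. Also $|M|/n\le1-p_{out}(0)+o(1)$. Take $x=\xi$ if $\xi<1$, and let $x\uparrow1$ otherwise. This shows that $|M|/n\to1-\Phi_{out}(1-\xi)$ along the subsequence, where $\xi$ is the end time of the limit.

{\bf Step 3: Comparison.} Let $T$ be any trajectory and $\tilde T$ a priority trajectory, with end times $\xi$ and $\tilde\xi$. We claim that $\Delta_k=T_k-\tilde T_k\le0$ on $[0,\min\{\xi,\tilde\xi\})$ for all $k$.

Fix $\eta>0$ and choose $N$ with $T_N(0)<\eta$, so that $\Delta_k<\eta$ for $k\ge N$. The function $\Delta=\max\{\eta,\Delta_1,\dots,\Delta_N\}$ is locally absolutely continuous, and $\Delta(0)=\eta$. At a point where $\Delta>\eta$, let $k$ be the least index attaining the maximum. At a.e.\ such point,
$$\Delta'=\Delta_k'=-kh\,(\Delta_k-\Delta_{k+1})-\sum_{j\ge k}a_j+\sum_{j\ge k}\tilde a_j .$$
The first term is nonpositive. If $k=1$, the two sums cancel. If $k>1$, then
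$$\tilde T_1-\tilde T_k=(T_1-T_k)+(\Delta_k-\Delta_1)>0,$$
so the last sum vanishes by priority. Thus $\Delta'\le0$ a.e.\ on $\{\Delta>\eta\}$, and $\Delta\equiv\eta$. Letting $\eta\downarrow0$ proves the claim.

It follows that $\xi\le\tilde\xi$, since otherwise $T_1(\tilde\xi)\le\tilde T_1(\tilde\xi)=0$. Applying the claim in both directions shows that the priority trajectory is unique. The same argument gives uniqueness on any initial interval. Together with Step 2, this proves the theorem.\hfill$\square$

\section{Proof of Lemma \ref{duh}}

Set $a_0=0$. By \eqref{traj} and the definition of $X_0$,
\begin{equation}\label{ode}
X_j'=h\big[(j+1)X_{j+1}-jX_j\big]-a_j\quad\text{a.e.},\qquad j\ge0.
\end{equation}
Fix $x$ and $k$, and let $f_j(t)=\PP(\Bin(j,s(x)/s(t))=k)$ for $t\le x$. Then $f_0'=0$ and $f_j'=jh(f_j-f_{j-1})$. Hence
$$\frac{d}{dt}\sum_{j=0}^NX_jf_j=(N+1)hX_{N+1}f_N-\sum_{j=0}^Na_jf_j .$$
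By \eqref{traj}, the integral of the first term is at most $T_{N+1}(0)$, which tends to zero. Integrating over $[0,x]$ and letting $N\to\infty$ gives \eqref{D}.

Next, $(\sum_{j\ge k}\pi_j)'=-kh\pi_k$ and $\pi_1=\mu sg$. So the functions $X_k$, $k\ge1$, in the statement satisfy \eqref{traj} on $[0,x_*)$, with $a_1=\mu s$ and all other $a_j=0$. They are nonnegative by the definition of $x_*$. Their sum is strictly decreasing, hence positive. By uniqueness they form the priority trajectory on this interval, and $\xi\ge x_*$. Finally, $X_0=F$ follows from \eqref{Fprime}.\hfill$\square$

\section{Proofs of Theorem \ref{crit} and Corollaries \ref{tests}, \ref{regular}}\label{appcrit}

Before $\xi$ we have $(X_0+T_1)'=-\mu s$, and after $\xi$ nothing changes. Therefore
\begin{equation}\label{cons}
X_0+T_1=\Phi_{out}(1-x)\ \text{ on }[0,\xi),\qquad X_0\le U_{OKS},\qquad X_0(\xi)=U_{OKS}\ \text{ if }\xi<1 .
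\end{equation}
We also use two consequences of the equation $X_1'=2hX_2-hX_1-a_1$.
\begin{enumerate}
\item[(A)] If $X_1\equiv0$ on an open interval, then $2hX_2=a_1\le\mu s$ a.e.\ there. By continuity, $2hX_2\le\mu s$ on the whole interval.
\item[(B)] If $2hX_2\le\mu s$ on an interval and $X_1=0$ at its left end, then $X_1\equiv0$ on it. Indeed, a.e.\ where $X_1>0$ we have $a_1=\mu s$ and so $X_1'\le0$.
\end{enumerate}

{\bf Proof of Theorem \ref{crit}.} Isolated left vertices cannot be matched. With \eqref{bls}, this gives
$$\max\{F(x_*),p_{out}(0)\}\le U^*\le U_{OKS}.$$
So (ii) implies (i). If $\xi=1$, then $U_{OKS}=p_{out}(0)$ and all three statements hold. If $\xi<1$ and $h\equiv0$, then $U_{OKS}=p_{in}(0)=F(x_*)$ and again all three hold. Assume from now on that $\xi<1$ and $h>0$.

Then $x_*<1$, so $g(x_*)=x_*$ and $X_1(x_*)=0$. Also $U_{OKS}>p_{out}(0)$, and
\begin{equation}\label{loss}
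U_{OKS}=F(x_*)+\int_{x_*}^{\xi}hX_1 .
\end{equation}
Thus (ii) holds exactly when $X_1\equiv0$ on $(x_*,\xi)$. By (A) and (B), this is (iii).

It remains to derive (ii) from (i). For $t<x$ write $r=1-s(x)/s(t)$. Direct integration gives $F(x)=\pi_0(x)-\int_0^x\mu s(t)r\,dt$. Combining this with \eqref{D} for $k=0$ and with \eqref{cons}, we get
\begin{equation}\label{slack}
U_{OKS}-F(x)\ \ge\ \int_0^x\Big(\mu s(t)\,r-\sum_{j\ge1}a_j(t)\,r^j\Big)dt .
\end{equation}
This extends to $x=1$ by dominated convergence. The integrand is nonnegative, because $\sum_j a_j\le\mu s$.

Assume (i) and let $x^\circ$ maximize $F$. If $x^\circ\le x_*$, then (ii) holds, since $F$ is nondecreasing on $[0,x_*]$. Suppose $x^\circ>x_*$. For $x=x^\circ$ the left side of \eqref{slack} is zero, so the integrand vanishes a.e. Since $r>0$ and all $a_j$ vanish after $\xi$, this forces $x^\circ\le\xi<1$. Then $r<1$, which forces $a_j=0$ a.e.\ on $[0,x^\circ]$ for every $j\ge2$. Now \eqref{D} gives $\mu s\,(g-x)=X_1\ge0$ on $[0,x^\circ]$. This contradicts the definition of $x_*$.\hfill$\square$

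{\bf Proof of Corollary \ref{tests}.} By \eqref{D}, $X_k\le\pi_k$. Since $\pi_2=\frac12\mu s^2\phi_{in}'(1-s)$,
\begin{equation}\label{gprime}
2hX_2\le2h\pi_2=\mu sg' .
\end{equation}
This proves (a). For (b), suppose that \eqref{fail} holds at $x$ and that $OKS$ is optimal. Then $U_{OKS}=F(x_*)=X_0(x_*)$. Since $h>0$, it follows that $X_1\equiv0$ after $x_*$. The bracket in \eqref{fail} is positive, so $\Phi_{out}(1-x)>U_{OKS}$ and $x<\xi$. By \eqref{cons}, $X_2(x)=\Phi_{out}(1-x)-F(x_*)-T_3(x)$, which is at least the bracket. This contradicts (A).\hfill$\square$

{\bf Proof of Corollary \ref{regular}.} For $d\le2$ we have $g'\le1$. Let $d\ge3$ and $y=1-x$. Then $s=y^{d-1}$ and $h=(d-1)/y$. Also $g(x)=O(x^2)$, so $x_*=0=F(x_*)$. As $y\downarrow0$ we have $\sum_{k\ge3}\pi_k=O(y^{3d-3})=o(y^d)$. The ratio of the two sides of \eqref{fail} therefore tends to $2(d-1)/d>1$, and $OKS$ is not optimal.

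For $d=3$ put $w=y^3$. Substitution in \eqref{traj} shows that, while $w\ge1/4$, the priority trajectory is
$$X_3=w^2,\quad X_2=w-w^2,\quad X_1=0,\quad a_1=4y^2(1-w),\quad a_2=y^2(4w-1),\quad a_3=0.$$
Afterwards write $w=\zeta^3/4$. For $1\ge\zeta\ge\sqrt2-1$ the trajectory has $a_1=3y^2$ and
$$X_3=\tfrac1{16}\zeta^6,\quad X_2=\tfrac3{16}\zeta^4(2-\zeta^2),\quad X_1=\tfrac3{16}\zeta^2(1-\zeta)^2(\zeta^2+2\zeta-1).$$
For $\zeta<\sqrt2-1$, the expression for $X_2$ remains an upper bound by \eqref{D}. There $2hX_2/(\mu s)\le\zeta(2-\zeta^2)<1$, so $X_1$ stays zero by (B). By \eqref{cons}, $U_{OKS}$ is the value of $w-X_2-X_3$ at $\zeta=\sqrt2-1$, which is $(17-12\sqrt2)/4$.\hfill$\square$

\section{Proof of Theorem \ref{bounded}}

We use the exploration of Appendix \ref{appsize}, indexed by iterations. Let $Q_i$ be the number of unmatched right vertices of degree one after $i$ iterations, and let $\sigma$ be the first $i$ with $Q_i=0$. The first $\sigma$ edges chosen extend to a maximum matching. That matching misses every right vertex isolated by then. So $|M^*|-|M_{OKS}|$ is at most the number of right vertices that become isolated later.

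Choose $\delta>0$ such that $I=[x_*-\delta,\xi+\delta]\subset(0,1)$ and $2hX_2<\mu s$ on $I$. By Lemma \ref{duh}, $X_1>0$ on $[0,x_*-\delta]$. So whp iteration $\sigma$ takes place after time $x_*-\delta$. By Theorem \ref{size} and \eqref{lln1}, whp the algorithm stops before time $\xi+\delta$. Call a state \emph{good} if
$$H_1\ge cn,\qquad H_3\le Kn,\qquad \frac{2nX_2^n\,H_2}{H_1(H_1-1)}\le1-2c .$$
The last ratio converges to $2hX_2/(\mu s)$ uniformly on $I$, in probability. Hence, for suitable $c$ and $K$, whp all states from $\sigma$ to the end are good. Let $\tau$ be the first $i\ge\sigma$ at which the algorithm has stopped or the state is not good.

Condition on the first $i$ iterations, where $\sigma\le i<\tau$. The original degree $d$ of the next left vertex satisfies $\EE(d-1)=H_2/H_1$ and $\EE d^2=H_3/H_1\le K/c$. Given $d$, a specified free half-edge of an unselected vertex is hit with probability $(d-1)/(H_1-1)$. Two specified ones are both hit with at most the square of this probability.

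For a vertex of degree two to become isolated, both its half-edges must be hit. For a vertex of larger degree to fall below degree two, at least two of its first three free half-edges must be hit. The expected number of vertices doing either is $O(1/n)$. It follows that:
\begin{itemize}
\item the expected number of newly isolated right vertices is $O((Q_i+1)/n)$;
\item if $Q_i\ge1$, the expected value of $Q_{i+1}-Q_i$ is at most $-1+(1-2c)+O(1/n)\le-c$.
\end{itemize}
Since $|Q_{i+1}-Q_i|\le d$, the conditional expectation of $Q_{i+1}^2-Q_i^2$ is at most $-2cQ_i+K/c$. Sum over $\sigma\le i<\tau$, and use $Q_\sigma=0$ and $\tau\le n$. This gives
$$\EE\sum_{\sigma\le i<\tau}Q_i\le\frac{Kn}{2c^2}.$$
So the expected number of right vertices isolated between $\sigma$ and $\tau$ is $O(1)$. Whp the algorithm stops at $\tau$, and Markov's inequality completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{ks}}

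We show that the first $\ell=\lfloor\epsilon n\rfloor$ iterations already cause a linear loss, for a small fixed $\epsilon>0$. Keep isolated vertices in the network. After $i$ iterations, let $R_k$ and $L_k$ count the right and left vertices of degree $k$, and let $H$ count the edges. Given its degrees, the remaining network is a configuration model with $n-i$ vertices on each side. Define
$$P_i(x,y)=\sum_kR_ky^k+\sum_kL_k\big((1-x)^k-1\big)+Hx(1-y).$$
Since $F(0)=F(1)=0<U^*$, the function $F$ has a maximizer $x\in(0,1)$. Fix it and put $y=1-s(x)\in(0,1)$. Then $\phi_{out}(1-x)=1-y$, and $\phi_{in}(y)=x$ by \eqref{Fprime}. Also $P_0(x,y)/n\to U^*$.

During the first $\ell$ iterations all counts change by $O(\epsilon n)$. So the degree $D$ at a uniform right half-edge satisfies $\EE y^{D-1}=x+O(\epsilon)$. On the left, $\EE(1-x)^{D-1}=1-y+O(\epsilon)$. The vertices met in one iteration are distinct except with probability $O(1/n)$.

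Consider a deleted edge with one surviving endpoint. On either side, the term of that endpoint in $P_i$ increases in expectation by $x(1-y)+O(\epsilon)$. Up to $O(\epsilon)$, this cancels the loss of that edge from $Hx(1-y)$. Only the matched edge and its two endpoints remain to be counted. If the selected vertex is on the right and has degree $m$, the expected change of $P_i(x,y)$ is thus
$$-y^m+\big[1-(1-x)(1-y)\big]-x(1-y)+O(\epsilon)=y-y^m+O(\epsilon).$$
If it is on the left, the expected change is
$$\big[1-(1-x)^m\big]-xy-x(1-y)+O(\epsilon)=(1-x)-(1-x)^m+O(\epsilon).$$
The main terms vanish for $m=1$ and are bounded below by a positive constant for $m\ge2$.

Only $O(\epsilon n)$ vertices have degree below three, so an iteration creates a vertex of degree one with probability $O(\epsilon)$. All increments are bounded. By Azuma's inequality, whp only $O(\epsilon^2n)$ of the $\ell$ iterations have $m=1$, and
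$$P_\ell(x,y)\ge(U^*+3c\epsilon)n,$$
with $c>0$ independent of small $\epsilon$.

The polynomial $t\mapsto P_\ell(t,y)/n$ has bounded degree and coefficients. At $t=x$ its derivative is $O(\epsilon)$, and its second derivative is $\Phi_{out}''(1-x)+O(\epsilon)$, which is bounded away from zero. So it has a critical point $x'=x+O(\epsilon)$, at which its value differs by $O(\epsilon^2)$ from that at $x$. Let $\hat s,\hat F$ be the functions $s,F$ for the remaining empirical degree distributions. Criticality says that $y=1-\hat s(x')$. Therefore
$$(n-\ell)\hat F(x')=P_\ell(x',y)\ge(U^*+2c\epsilon)n .$$
By compactness, \eqref{bls} holds uniformly over degree sequences bounded by $N$ with mean degree at least one. Hence whp every matching of the remaining network leaves at least $(U^*+c\epsilon)n$ right vertices unmatched. Comparison with \eqref{bls} for the original network proves the theorem.\hfill$\square$

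\section{Proof of Theorem \ref{poisson}}

Here $\mu=h=\lambda$ and $s=\Phi_{out}(1-x)=e^{-\lambda x}$. With $z=\lambda s$,
$$\pi_k=e^{-z}\frac{z^k}{k!},\qquad g=e^{-z},\qquad g'=\lambda ze^{-z}\le\frac\lambda e .$$

{\bf Step 1: The case $\lambda\le e$.} Optimality follows from Corollary \ref{tests}(a). If $\lambda<e$, then $g(x)-x$ decreases strictly from $g(0)>0$, and $2hX_2<\mu s$ by \eqref{gprime}. Moreover $U_{OKS}\ge F(x_*)>F(0)=p_{out}(0)$, so $\xi<1$. Theorem \ref{bounded} now gives (ii).

{\bf Step 2: The optimum for $\lambda>e$.} We recall the fixed-point calculation that goes back to \cite{KS}. The solution of $x=e^{-\lambda x}$ is a fixed point of $g$ at which $g'=(\lambda x)^2>1$. Since $g'$ is unimodal, $g(0)>0$ and $g(1)<1$, there are exactly three fixed points. The smallest is $x_*$, and the map $x\mapsto e^{-\lambda x}$ swaps the outer two. Write these as $\gamma_*/\lambda<\gamma^*/\lambda$, so that $\gamma^*=\lambda e^{-\gamma_*}$ and $\gamma_*=\lambda e^{-\gamma^*}$. By \eqref{Fprime} they are the local maxima of $F$. The two values coincide, and
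$$U^*=F(x_*)=\frac{\gamma_*+\gamma^*+\rho}{\lambda}-1,\qquad \rho=\gamma_*\gamma^* .$$
With $\delta=\gamma^*-\gamma_*$ we get $\gamma^*=\delta/(1-e^{-\delta})>1$ and $\rho=\big(\frac{\delta/2}{\sinh(\delta/2)}\big)^2<1$. Furthermore,
\begin{equation}\label{delta}
2\log\lambda=\delta\coth(\delta/2)+\log\rho=2+\delta^2/12+O(\delta^4).
\end{equation}
The middle expression has derivative $2(1-\rho)/\delta>0$ in $\delta$. So $\gamma_*,\gamma^*$ are smooth in $\lambda$ and tend to $1$ as $\lambda\downarrow e$. Differentiating $F$ at its critical point, and differentiating the fixed-point equations, gives
$$\frac{dU^*}{d\lambda}=-\frac{\rho}{\lambda^2},\qquad \frac{d\log\rho}{d\log\lambda}=\frac{2-\gamma_*-\gamma^*}{1-\rho}.$$
The quantity $\gamma_*+\gamma^*+\rho=\lambda(1+U^*)$ has derivative $(\gamma_*+\gamma^*)/\lambda>0$. It therefore exceeds its limit $3$ at $\lambda=e$. Consequently $d\log\rho/d\log\lambda<-1$.

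{\bf Step 3: Failure for every $\lambda>e$.} Let $z_0\in(0,1)$ solve $\lambda z_0^2e^{-z_0}=1$, and set
$$\psi(\lambda)=\frac{z_0}{2\lambda}-\PP(\Poisson(z_0)\ge3)-U^* .$$
The partial derivative in $z_0$ vanishes, so $\psi'(\lambda)=(\rho-z_0/2)/\lambda^2$. We have $d\log z_0/d\log\lambda=-1/(2-z_0)>-1$. By Step 2, $\rho/z_0$ decreases strictly from $1$. Thus $\psi'$ is initially positive and changes sign at most once. Also
$$\psi(e+)=\frac1{2e}-\Big(1-\frac5{2e}\Big)-\Big(\frac3e-1\Big)=0,$$
and $\psi(\lambda)\to0$ as $\lambda\to\infty$, because $z_0$ and $U^*$ tend to zero. Hence $\psi>0$ on $(e,\infty)$.

In particular $z_0/\lambda>U^*\ge e^{-\lambda}$. Since also $z_0<1<\gamma^*$, there is $x\in(x_*,1)$ with $\lambda s(x)=z_0$. At this $x$, inequality \eqref{fail} is exactly $\psi(\lambda)>0$. This completes the proof of (i).

{\bf Step 4: The gap near the threshold.} Let $\lambda=e(1+\epsilon)$ and use $v=1-z$ as time. By \eqref{delta}, the point $x_*$ corresponds to $v_*=1-\gamma^*\sim-\sqrt{6\epsilon}$. Consider the window $v_*\le v\le3\sqrt{2\epsilon}$. On it $X_0=3/e-1+o(1)$ and $s=1/e+o(1)$, so by \eqref{cons} the window ends before $\xi$.

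Put $Y=\lambda X_1$ and $B=\lambda\int_0^x\sum_{j\ge2}a_j$. Both vanish at $v_*$, and $B$ increases only where $Y=0$. Equation \eqref{ode} becomes
$$\frac{dY}{dv}=\frac{2\lambda X_2-Y}{1-v}-1+\frac{dB}{dv}.$$
By \eqref{D}, $0\le\pi_2-X_2\le B/\lambda$. Moreover $2\lambda\pi_2/(1-v)=g'=(1+\epsilon)(1-v)e^v$. So on the window
$$\frac{dY}{dv}=\epsilon-\frac{v^2}2+O\big(\epsilon^{3/2}+B+Y\big)+\frac{dB}{dv}.$$
At a.e.\ point where $Y=0$ we have $dY/dv=0$. Hence $dB/dv=O(\epsilon+B)$ a.e. Gronwall's inequality gives $B=O(\epsilon^{3/2})$, and then $Y=O(\epsilon^{3/2})$.

Set $v=\sqrt{2\epsilon}\,w$. We have shown that $Y/(\sqrt2\,\epsilon^{3/2})$ is the Skorokhod reflection at zero of a path with derivative $1-w^2+O(\sqrt\epsilon)$, started from zero at $w=-\sqrt3+o(1)$. Reflection subtracts the running minimum, so it is continuous in the uniform norm. The rescaled $Y$ therefore converges uniformly to
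$$y(w)=\tfrac13(w+1)^2(2-w)\,1_{\{-1\le w\le2\}},\qquad\text{with}\quad\int y(w)\,dw=\tfrac94 .$$
At $w=2$ we have $Y=o(\epsilon^{3/2})$. On $2\le w\le3$ we have $dY/dv\le-2\epsilon$ while $Y>0$. So $Y$ reaches zero inside the window. Since $g'<1$ for all $w\ge2$, it stays zero by \eqref{gprime} and (B). Now \eqref{loss} gives (iii):
$$U_{OKS}-U^*=\int\frac{Y\,dv}{\lambda(1-v)}\sim\frac{2\epsilon^2}{e}\cdot\frac94=\frac{9(\lambda-e)^2}{2e^3}.$$

{\bf Step 5: Large $\lambda$.} The upper bound in (iv) follows from Theorem \ref{size} and the value for Greedy quoted in Section \ref{MAIN}.

Since $\gamma_*<1$, we have $\gamma^*>\lambda/e$ and so $\gamma_*\le\lambda e^{-\lambda/e}$. Thus $\lambda-\gamma^*\le\lambda\gamma_*\to0$ and $\gamma_*\sim\lambda e^{-\lambda}$. It follows that
$$U^*=\gamma_*/\lambda+e^{-\gamma_*}(1+\gamma_*)-1\sim e^{-\lambda}.$$

For the lower bound use the time $\theta=\lambda x$, so that $s=e^{-\theta}$ and $dz/d\theta=-z$. Let
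$$V=\sum_{k\ge1}X_k\,\frac{(k-z)^4}{z^2}.$$
The bound $X_k\le\pi_k$ justifies summing \eqref{ode} against polynomials in $k$. Write $m=k-z$, and discard the nonpositive terms due to matched and isolated vertices. This gives
$$\frac{dV}{d\theta}\le\sum_{k\ge1}X_k\,\frac{-2m^4+k(6m^2-4m+1)}{z^2}.$$
Put $W=m/\sqrt z$. For $z\ge1$ the fraction is $-2W^4+O(1+|W|^3)\le-\frac32W^4+K$, with $K$ absolute. Also $T_1\le e^{-\theta}$ by \eqref{cons}, and $V(0)\le4$. So $dV/d\theta\le-\frac32V+Ke^{-\theta}$, and hence $V\le K'e^{-\theta}$ while $z\ge1$, where $K'=4+2K$.

Let $S=\sum_k\binom k2X_k$. At $z=1$ we get $S\le V\le K'/\lambda$, because $\binom k2\le(k-1)^4$ for $k\ge1$. By \eqref{ode}, $dS/d\theta\le-2S$. So for $z\le1$,
$$T_2\le S\le K'z^2/\lambda=K'zs .$$
Let $c_0=1/(2K')$ and consider the unit interval of $\theta$ on which $c_0/e\le z\le c_0$. For large $\lambda$ it lies in the range $x<1$. On this interval $T_2\le s/2$. Also $T_1\ge s-U_{OKS}$: before $\xi$ this follows from \eqref{cons}, and after $\xi$ the right side is nonpositive. Since $dX_0/d\theta=X_1=T_1-T_2$, integration over the interval gives
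$$U_{OKS}\ \ge\ \frac{c_0}{2e\lambda}-U_{OKS}.$$
Thus $U_{OKS}\ge c_0/(4e\lambda)$, which proves (iv).\hfill$\square$

\end{document}
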